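\documentclass[11pt]{article}
\usepackage[sort,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathsf x}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Universal consistency of the denoising diffusion probabilistic model via the F\"ollmer process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The F\"ollmer process solves its stochastic differential equation for every target distribution, and its Euler discretization is the sampler of the denoising diffusion probabilistic model (DDPM). We determine the variance schedules for which the sampler inherits this universality. With exact scores, it converges weakly to every target if and only if the mesh of the F\"ollmer time grid tends to zero and the variances $\beta_i$ stay bounded away from one. No moment, density or early stopping is needed. Without the bound on $\beta_i$, the output can escape to infinity in probability. We also characterize the targets for which a vanishing mesh alone suffices: they include the Cauchy distribution but not its absolute value. Finally, for the Euler scheme with a universal schedule, the total variation error converges to the mass of the singular part of the target.
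\end{abstract}

\section{Introduction}

Fix a Borel probability measure $\mu$ on $\R^d$. Its \emph{F\"ollmer process} $X=(X_t)_{t\in[0,1]}$ is obtained by drawing $\xi\sim\mu$ and adding an independent standard Brownian bridge to the line $t\mapsto t\xi$. Write $p_t$ for the density of $X_t$. Extending work of \citet{Fo86}, \citet[Theorem 2.1]{Ko26a} proved that, whatever $\mu$ is, $X$ is a weak solution of
\begin{equation}\label{sde}
dX_t=b(t,X_t)dt+dW_t,\quad X_0=0,\qquad b(t,w):=\frac wt+\nabla\log p_t(w).
\end{equation}
The same paper identifies the Euler scheme for \eqref{sde} on a grid $t_0<\dots<t_N$ with the sampler of the \emph{denoising diffusion probabilistic model} (DDPM) of \citet{HJA20}, whose variance schedule is $\beta_i=1-t_i/t_{i+1}$. It also points out that the quantities which should be small are the steps $t_{i+1}-t_i$, rather than the $\beta_i$.

The error bounds of \cite{Ko26a}, however, need a finite second moment, together with either early stopping or finite Fisher information. So the continuous process is available for every target, while its discretization is understood only for some. This suggests the following question.
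\begin{quote}
\emph{For which sequences of variance schedules does the DDPM sampler converge to $\mu$ for every $\mu$?}
\end{quote}
Theorem \ref{thm:univ} gives the complete answer. The mesh of the grid must tend to zero, the $\beta_i$ must stay bounded away from one, and these two conditions suffice. The second condition is familiar from practice, where \citet{NiDh21} clip $\beta_i$ at $0.999$. We then ask how far it can be relaxed for lighter tails. For targets with a moment of order $p<1$, the condition $t_{i+1}=O(t_i^{1-p})$ is sufficient and is sharp up to a logarithm (Theorem \ref{thm:mom}). Clipping can be dropped altogether precisely when $\mu$ satisfies a bounded version of Feller's condition for the weak law of large numbers (Theorem \ref{thm:feller}). For the Euler scheme, convergence holds in total variation exactly when $\mu$ has a density, and then it tolerates estimated scores (Theorem \ref{thm:tv}).

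Existing guarantees are mostly nonasymptotic sufficient conditions. Those of \cite{BDDD24,CDGS25,Ko26b} involve second moments. \citet{LiYa25} need only a first moment, for a particular schedule with early stopping. Targets with polynomial tails are studied in \cite{YuYu26,CHO26}. \citet{FCLR26} allow an arbitrary target, but stop early and use an initialization adapted to it. \citet{KaNa26} reach the terminal time for a class of Sobolev densities with an exponential moment. To our knowledge, no earlier result covers the unmodified sampler for all targets, or gives a necessary and sufficient condition on the schedule for this. In exchange, our statements are asymptotic and the dimension is fixed.

There is a difficulty at each end of the time interval. Near $t=0$, the F\"ollmer drift may have no finite mean and the relevant relative entropies may be infinite. We use instead a weak type $(1,1)$ inequality for the discretized energy of the drift. Near $t=1$, the law of the sampler need not be close to that of $X$ in total variation. There we show directly that the sampler moves little, on any grid.

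Section \ref{sec:drift} studies the discretized drift and Section \ref{sec:main} treats the sampler. The longer proofs are in the appendix.

\paragraph{Notation}
We write $\phi_t$ for the density of $N(0,tI_d)$, and $Z,Z_0,Z_1,\dots$ for independent standard normal vectors. $W$ and $B$ are standard Wiener processes in $\R^d$. The total variation norm of a measure $\nu$ is $\|\nu\|$. For probability measures, $H(\cdot\mid\cdot)$ is relative entropy and $\tv(P,Q)=\sup_A|P(A)-Q(A)|$. A \emph{grid} is a sequence $0<t_0<\dots<t_N\le1$. We put $t_{-1}=0$, $h_i=t_{i+1}-t_i$ and $s_i=t_i/(1-t_i)$. Constants $C$ may change from line to line and never depend on the grid.

\section{Properties of the discretized F\"ollmer drift}\label{sec:drift}

For a finite measure $\nu$ on $\R^d$, set
\[
F_\nu(s,y)=\int e^{x\cdot y-s|x|^2/2}\nu(dx)\qquad(s>0,\ y\in\R^d),
\]
and let $F=F_\mu$. Let $\pi_{s,y}$ be the probability measure proportional to $e^{x\cdot y-s|x|^2/2}\mu(dx)$. Its mean is $a(s,y):=\nabla\log F(s,y)$ and its covariance matrix is $\nabla^2\log F(s,y)$, so $\log F(s,\cdot)$ is convex. These are the tilts of stochastic localization \cite{El13}. With
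\[
G(t,w):=\frac{p_t(w)}{\phi_t(w)}=\int\frac{\phi_{1-t}(x-w)}{\phi_1(x)}\mu(dx),
\]
direct differentiation gives
\begin{equation}\label{b-a}
b(t,w)=\nabla\log G(t,w)=\frac1{1-t}\Big\{a\Big(\frac t{1-t},\frac w{1-t}\Big)-w\Big\}.
\end{equation}
The process $F_\nu(s,B_s)$ is a nonnegative martingale with mean $\|\nu\|$, and for $g\ge0$,
\begin{equation}\label{tilt}
\E[g(B_s)F_\nu(s,B_s)]=\int\E[g(sx+\sqrt sZ)]\nu(dx).
\end{equation}
Also, if $\mu(|x|\le R_0)\ge1/2$, then
\begin{equation}\label{F-lower}
F(s,y)\ge\tfrac12e^{-R_0|y|-R_0^2/2}\qquad(0<s\le1).
\end{equation}

Our main estimate is the following.

\begin{proposition}\label{prop:weak}
Let $0\le p<1$ and $\Lambda>0$. Let $[s_i,s_i')$ be finitely many disjoint intervals in $(0,\infty)$ with $s_i'\le\Lambda s_i^{1-p}$. For every finite measure $\nu$ and $\lambda>0$,
\[
P\Big(\sum_i(s_i'-s_i)|\nabla F_\nu(s_i,B_{s_i})|^2>\lambda^2\Big)\le\frac C\lambda\int(1+\sqrt\Lambda|x|^p)\nu(dx),
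\]
where $C$ depends only on $d$ and $p$.
\end{proposition}

\begin{proof}
See Appendix \ref{pf:weak}.
\end{proof}

\begin{rmk}
With the sum replaced by an integral over time, such a bound follows from the weak type inequality for the quadratic variation of a martingale. The difficulty is that the sum freezes the integrand at $s_i$, where it may be much larger than during the rest of the step. The proof uses anti-concentration of $\log F_\nu$, the phenomenon behind the theorem of \citet{ElLe18}. The statement is also akin to the weak type bounds for Gaussian Riesz transforms in \cite{FGS94}.
\end{rmk}

The next result says when the drift stays bounded in probability as $t\downarrow0$.

\begin{proposition}\label{prop:feller}
The following are equivalent.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item $\mu$ satisfies
\begin{equation}\label{feller}
\sup_{R\ge1}\Big\{R\,\mu(|x|>R)+\Big|\int_{|x|\le R}x\,\mu(dx)\Big|\Big\}<\infty.
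\end{equation}
\item For some $C$, $|\nabla F(s,\sqrt sz)|\le Ce^{|z|^2}$ for all $0<s\le1$ and $z\in\R^d$.
\item The family $\{a(s,\sqrt sZ):0<s\le1\}$ is tight.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $R=s^{-1/2}$ and $V_s(z)=\nabla F(s,\sqrt sz)$. Suppose that $K:=\sup_{u>0}u\,\mu(|x|>u)$ is finite. Then $\int_{|x|\le R}|x|^2\mu(dx)\le2KR$. With $u=|x|/R$, we have
\[
|e^{x\cdot z/R-u^2/2}-1|\le u(1+|z|)e^{|z|}\quad(u\le1),\qquad
|x|e^{x\cdot z/R-u^2/2}\le Re^{|z|^2}\quad(u>1).
\]
Hence
\begin{equation}\label{trunc}
\Big|V_s(z)-\int_{|x|\le R}x\,\mu(dx)\Big|\le CKe^{|z|^2}.
\end{equation}
So (i) implies (ii), and (ii) implies (iii) by \eqref{F-lower}.

Assume (iii). Since $\E[F(s,\sqrt sZ)]=1$, the family $V_s(Z)$ is tight. As $u\sinh u\ge u^2$,
\[
(V_s(Z)-V_s(-Z))\cdot Z\ge2Z^\top Q_sZ,\qquad Q_s:=\sqrt s\int xx^\top e^{-s|x|^2/2}\mu(dx).
\]
Tightness of these nonnegative quadratic forms forces $Q_s$ to be bounded. Thus $\mu(R/2<|x|\le R)\le C/R$ for $R\ge1$, and summing over dyadic shells gives $K<\infty$. Now \eqref{trunc} and the tightness of $V_s(Z)$ show that the truncated means are bounded.
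\end{proof}

\begin{definition}
A class $\mathcal G$ of grids is \emph{tame} for $\mu$ if, for every $\eta>0$,
\[
\lim_{\eps\downarrow0}\ \sup_{\mathcal G}P\Big(\sum_{i\ge0:\,t_{i+1}\le\eps}h_i|b(t_i,W_{t_i})|^2>\eta\Big)=0.
\]
\end{definition}

\begin{proposition}\label{prop:tame}
{\normalfont(a)} Let $0\le p<1$, $\Lambda>0$ and $\int|x|^p\mu(dx)<\infty$. The class of grids with $t_{i+1}\le\Lambda t_i^{1-p}$ for all $i\ge0$ is tame for $\mu$.

\noindent{\normalfont(b)} Under \eqref{feller}, the class of all grids is tame for $\mu$.
\end{proposition}

\begin{proof}
Let $\eps\le1/2$. On $[0,1/2]$, Wiener measure is absolutely continuous with respect to the law of the standard Brownian bridge. We may therefore replace $W_t$ by the bridge $(1-t)B_{t/(1-t)}$. We have $h_i\le s_{i+1}-s_i$ and $s_{i+1}\le2t_{i+1}$. By \eqref{b-a} and \eqref{F-lower}, it suffices to show that
\[
S:=\sum_{i\ge0:\,s_{i+1}\le2\eps}(s_{i+1}-s_i)|\nabla F(s_i,B_{s_i})|^2
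\]
tends to zero in probability, uniformly over the class.

(a) Split $\mu$ into its restrictions to $\{|x|\le R\}$ and $\{|x|>R\}$. The sum corresponding to the first is at most $2\eps R^2\exp(2R\max_{s\le1}|B_s|)$. The sum corresponding to the second is small in probability for large $R$, by Proposition \ref{prop:weak} with $2\Lambda$ in place of $\Lambda$. Let $\eps\downarrow0$ and then $R\to\infty$.

(b) The steps with $s_{i+1}\le2s_i$ are handled as in (a), with $p=0$. Let $S'$ be the sum over the other steps. Their right endpoints at least double from one to the next. By Proposition \ref{prop:feller}(ii), $\E[|\nabla F(s,B_s)|^{1/4}]$ is bounded for $s\le1$. Hence $\E[(S')^{1/8}]\le C\sum s_{i+1}^{1/8}\le C\eps^{1/8}$, where the sum is over those steps.
\end{proof}

At the other end, the corresponding statement for $\nabla G$ needs no condition.

\begin{proposition}\label{prop:end}
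For every $\mu$ and $\eta>0$,
\[
\lim_{T\uparrow1}\ \sup P\Big(\sum_{i<N:\,t_i\ge T}h_i|\nabla G(t_i,W_{t_i})|^2>\eta\Big)=0,
\]
where the supremum is over all grids.
\end{proposition}

\begin{proof}
See Appendix \ref{pf:end}.
\end{proof}

\section{Consistency of the DDPM sampler}\label{sec:main}

Given a grid, let $\beta_i=1-t_i/t_{i+1}$ and let $\mathsf s_i$ be the score of $\sqrt{t_i}\xi+\sqrt{1-t_i}Z$. The DDPM sampler is
\begin{equation}\label{ddpm}
\x_0\sim N(0,\varsigma_{-1}^2I_d),\qquad
\x_{i+1}=\frac{\x_i+\beta_i\mathsf s_i(\x_i)}{\sqrt{1-\beta_i}}+\varsigma_iZ_i\quad(0\le i<N).
\end{equation}
We allow any deterministic noise levels with
\[
\frac{1-t_{i+1}}{1-t_i}\beta_i\le\varsigma_i^2\le\beta_i\qquad(-1\le i<N).
\]
Here $\beta_{-1}=1$, so the usual initialization is included. The two extremes are the two choices of \cite{HJA20}, and correspond to the schemes $X^{\rm EM}$ and $X^{\rm ada}$ of \cite{Ko26a}. A \emph{schedule} is a grid together with such noise levels. The case $t_N=1$ means no early stopping.

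We use two rescalings. First, $\widehat X_i=\sqrt{t_i}\x_i$ satisfies
\begin{equation}\label{euler}
\widehat X_{i+1}=\widehat X_i+h_ib(t_i,\widehat X_i)+\sqrt{v_i}Z_i,\qquad
v_i=t_{i+1}\varsigma_i^2\in\Big[h_i\frac{1-t_{i+1}}{1-t_i},h_i\Big].
\end{equation}
We call the case $v_i\equiv h_i$ the \emph{Euler scheme}. Second, put
\[
z_i=\frac{\x_i}{\sqrt{t_i}},\qquad\rho_i=\frac{1-t_i}{t_i},\qquad\theta_i=1-\frac{\rho_{i+1}}{\rho_i}\in(0,1],\qquad a_i=a(s_i,s_iz_i).
\]
By \eqref{b-a},
\begin{equation}\label{z}
z_{i+1}=(1-\theta_i)z_i+\theta_ia_i+\sigma_iZ_i,\qquad
\theta_i\rho_{i+1}\le\sigma_i^2=\frac{v_i}{t_{i+1}^2}\le\theta_i\rho_i.
\end{equation}

Consider a sequence of schedules indexed by $n$, which we usually suppress. It is \emph{consistent for $\mu$} if the law of $\x_N$ converges weakly to $\mu$ as $n\to\infty$. We introduce two conditions.
\begin{enumerate}[label={\normalfont[A\arabic*]}]
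\item\label{A1} $\max\{t_0,h_0,\dots,h_{N-1},1-t_N\}\to0$ as $n\to\infty$.
\item\label{A2} $\sup_n\max_{0\le i<N}\beta_i<1$. Equivalently, the ratios $t_{i+1}/t_i$, $i\ge0$, are uniformly bounded.
\end{enumerate}

\subsection{Schedules that work for every target}

\begin{theorem}\label{thm:univ}
A sequence of schedules is consistent for every probability distribution on $\R^d$ if and only if it satisfies \ref{A1} and \ref{A2}. If \ref{A1} holds and \ref{A2} fails, there is a target for which $|\x_N|\to\infty$ in probability along a subsequence.
\end{theorem}

\begin{example}[Cosine schedule]
Let $t_i=\sin^2(\frac{i\pi}{2N(1+c)})$ for $1\le i\le N$, where $N\to\infty$ and the offset $c\ge0$ tends to zero. Since $t_{i+1}\le4t_i$ for $i\ge1$, only the first step matters. The sequence is consistent for every target if and only if $t_1/t_0$ is bounded. Clipping $\beta_0$ at $0.999$ as in \cite{NiDh21} gives $t_0=t_1/1000$, and so yields a universal sequence.
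\end{example}

\begin{example}[Geometric-type schedule]
Let $t_i=1-(1+\kappa)^{-i}(1-t_0)$ as in \cite{Ko26a}, with $\kappa\to0$, $t_0\to0$ and $N\kappa\to\infty$. Then \ref{A1} holds, and \ref{A2} is equivalent to $\kappa=O(t_0)$. Under a second moment, the bounds in \cite{Ko26a} are not harmed by taking $t_0$ very small with $\kappa$ fixed. For general targets this can destroy convergence.
\end{example}

Apart from the necessity of \ref{A1}, Theorem \ref{thm:univ} is the case $p=0$ of the next result.

\begin{theorem}\label{thm:mom}
Assume \ref{A1} and let $0\le p<1$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item If $\sup_n\max_{i\ge0}t_{i+1}/t_i^{1-p}<\infty$, the sequence is consistent for every $\mu$ with $\int|x|^p\mu(dx)<\infty$.
\item If
\[
\sup_n\max_{i\ge0}\frac{t_{i+1}}{t_i^{1-p}\{1+p\log(1/t_i)\}}=\infty,
\]
there is a $\mu$ with $\int|x|^p\mu(dx)<\infty$ for which $|\x_N|\to\infty$ in probability along a subsequence.
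\end{enumerate}
\end{theorem}

For $p>0$ we do not close the logarithmic gap between (a) and (b). Part (b) is proved in Appendix \ref{pf:div}. For part (a) we need to control the last steps. Define
\begin{equation}\label{U}
U(\rho,z):=-\rho\log\int e^{-|x-z|^2/(2\rho)}\mu(dx)
=\min_\pi\Big\{\frac12\int|x-z|^2\pi(dx)+\rho H(\pi\mid\mu)\Big\}.
\end{equation}
The second equality is the Gibbs variational principle. The minimum is over probability measures and is attained at $\pi_{1/\rho,z/\rho}$.

\begin{proposition}\label{prop:stab}
There is a universal constant $C$ such that, for every $\mu$, every schedule and $0\le j<N$,
\[
\E\big[|z_N-z_j|\,\big|\,z_j\big]\le Cd^2\sqrt{U(\rho_j,z_j)+d\rho_j}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{pf:stab}.
\end{proof}

\begin{proposition}\label{prop:cons}
If \ref{A1} holds and the grids of the sequence form a tame class for $\mu$, then the sequence is consistent for $\mu$.
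\end{proposition}

\begin{proof}
\emph{Step 1: the Euler scheme before time $T<1$.} Let $b^n_t=b(t_i,W_{t_i})$ for $t\in[t_i,t_{i+1})$, $0\le i<N$, and let $b_t^n=0$ otherwise. Put
\[
M^n_t=\exp\Big(\int_0^tb^n_u\cdot dW_u-\frac12\int_0^t|b^n_u|^2du\Big).
\]
Conditioning step by step shows that $M^n$ is a martingale, and that $(W_{t_i})_i$ has the law of the Euler scheme under $M_1^n\cdot P$. We use the following standard bound, obtained by stopping: for progressive $g$ and an interval $I$,
\begin{equation}\label{lenglart}
P\Big(\Big|\int_Ig\cdot dW\Big|>\eta,\ \int_I|g|^2du\le\eta'\Big)\le\eta'/\eta^2.
\end{equation}

Fix $0<\eps<T$. By \ref{A1} and continuity, $b^n\to b(\cdot,W)$ uniformly on $[\eps,T]$ a.s. Since $G$ solves the backward heat equation, It\^o's formula and \eqref{lenglart} give
\[
M^n_T/M^n_\eps\to G(T,W_T)/G(\eps,W_\eps)\quad\text{in probability}.
\]
By tameness and \eqref{lenglart}, $M^n_\eps\to1$ in probability as $n\to\infty$ and then $\eps\downarrow0$. Fatou's lemma gives $\liminf_{\eps\downarrow0}G(\eps,W_\eps)\ge1$ a.s. As $\E[G(\eps,W_\eps)]=1$, it follows that $G(\eps,W_\eps)\to1$ in $L^1$. Therefore
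\begin{equation}\label{scheffe}
M^n_T\to G(T,W_T)
\end{equation}
in probability, and in $L^1$ by Scheff\'e's lemma. Let $j=j_n$ be the last index with $t_j\le T$. Taking conditional expectations at time $t_j$ in \eqref{scheffe} shows that the laws of $\widehat X_j$ and $X_{t_j}$ have total variation distance $o(1)$.

\emph{Step 2: other noise levels.} For $-1\le i<j$, the ratio $u_i=v_i/h_i$ lies in $[1-h_i/(1-T),1]$. Up to index $j$, the relative entropy of the chain \eqref{euler} with respect to the Euler scheme is
\[
\frac d2\sum_{i<j}(u_i-1-\log u_i)=O\Big(\sum_{i<j}h_i^2\Big)\to0.
\]
So in all cases the laws of $z_j$ and $X_{t_j}/t_j$ have total variation distance $o(1)$. The latter is the law of $\xi+\sqrt{\rho_j}Z$.

\emph{Step 3: the remaining steps.} Let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$, and put $\rho=(1-T)/T$. Step 2 and Proposition \ref{prop:stab} give
\[
\limsup_{n\to\infty}|\E[\varphi(z_N)]-\E[\varphi(\xi)]|
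\le\sqrt{d\rho}+\E\Big[2\wedge Cd^2\sqrt{U(\rho,\xi+\sqrt\rho Z)+d\rho}\Big].
\]
For every $\eps>0$, the ball of radius $\eps$ around $\xi$ has $\mu$-measure $m_\eps(\xi)>0$ a.s., and
\[
U(\rho,\xi+\sqrt\rho Z)\le\tfrac12(\eps+\sqrt\rho|Z|)^2+\rho\log(1/m_\eps(\xi)).
\]
Thus $U(\rho,\xi+\sqrt\rho Z)\to0$ a.s.\ as $\rho\downarrow0$. Letting $T\uparrow1$ shows that $z_N$ converges in law to $\mu$. So does $\x_N=\sqrt{t_N}z_N$.
\end{proof}

Propositions \ref{prop:tame}(a) and \ref{prop:cons} prove Theorem \ref{thm:mom}(a).

\begin{proof}[Proof of Theorem \ref{thm:univ}]
It remains to show that \ref{A1} is necessary. We use a Gaussian computation similar to the lower bound in \cite{Ko26b}. For $\mu=N(0,2I_d)$ we have $b(t,w)=w/(1+t)$. By \eqref{euler}, $\widehat X_N\sim N(0,VI_d)$, where
\[
\frac V{(1+t_N)^2}\le\sum_{i=-1}^{N-1}\frac{h_i}{(1+t_{i+1})^2}
=\frac{t_N}{1+t_N}-\sum_{i=-1}^{N-1}\frac{h_i^2}{(1+t_i)(1+t_{i+1})^2}.
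\]
Each coordinate of $\x_N$ therefore has variance $V/t_N\le1+t_N-\frac18\sum_{i\ge-1}h_i^2$. This can tend to $2$ only under \ref{A1}.
\end{proof}

\subsection{Targets for which every fine schedule works}

Since $s_0$ is the initial signal-to-noise ratio, \ref{A2} rules out starting at an almost zero ratio and leaving it in a single step. Starting at ratio zero has been advocated for image data \cite{LLLY24}. The next theorem identifies the targets for which approaching this limit is always safe.

\begin{theorem}\label{thm:feller}
Every sequence of schedules satisfying \ref{A1} is consistent for $\mu$ if and only if $\mu$ satisfies \eqref{feller}. If \eqref{feller} fails, then for any rule for choosing the noise levels there are grids satisfying \ref{A1} along which $\x_N$ is not tight.
\end{theorem}

\begin{proof}
Sufficiency follows from Propositions \ref{prop:tame}(b) and \ref{prop:cons}. For the rest, see Appendix \ref{pf:feller}.
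\end{proof}

\begin{example}
Condition \eqref{feller} holds whenever $\mu$ has a finite first moment. It also holds for a Cauchy variable $\xi$. It fails for $|\xi|$, whose truncated mean grows like $\log R$. So the criterion does not depend on the size of the tails alone.
\end{example}

\subsection{Total variation and estimated scores}

For the Euler scheme we can find the limit of the total variation error, even with an estimated score. Let $\mu=\mu_{\rm ac}+\mu_{\rm s}$ be the Lebesgue decomposition. In \eqref{euler}, replace $\nabla\log p_t$ by a measurable function $\widehat{\mathfrak s}(\cdot,t)$, which may depend on $n$. We impose the usual condition on its accuracy.
\begin{enumerate}[label={\normalfont[A\arabic*]},start=3]
\item\label{A3} $\sum_{i=0}^{N-1}h_i\E\big[|\nabla\log p_{t_i}(X_{t_i})-\widehat{\mathfrak s}(X_{t_i},t_i)|^2\big]\to0$ as $n\to\infty$.
\end{enumerate}

\begin{theorem}\label{thm:tv}
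Assume \ref{A1} and \ref{A3}, and that the grids form a tame class for $\mu$. (Under \ref{A2}, this holds for every $\mu$.) Then the law $\widehat\mu_n$ of the output $\x_N$ of the Euler scheme satisfies
\[
\lim_{n\to\infty}\tv(\widehat\mu_n,\mu)=\mu_{\rm s}(\R^d).
\]
\end{theorem}

The proof is in Appendix \ref{pf:tv}. No output with a density can have a smaller error.

\begin{rmk}[Comparison to \citet{Ko26a} and \citet{KaNa26}]
Theorem 3.2 of \cite{Ko26a} and Theorem 1.1 of \cite{KaNa26} reach $t=1$ with explicit rates under finite relative Fisher information. The latter paper also treats some densities with infinite Fisher information, after mixing the target with a Gaussian. Theorem \ref{thm:tv} gives no rate, but shows that the unmodified sampler converges in total variation for every density. The density may be discontinuous and may have infinite entropy or no moments.
\end{rmk}

\begin{rmk}[Comparison to \citet{FCLR26}]
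The relative entropy bound of \cite{FCLR26} holds for every target. Its initialization term is infinite for a Gaussian start when the variance of $\mu$ is infinite. Its discretization term is proportional to the largest increment of the noise variance, which in our notation is $\max_i(\rho_i-\rho_{i+1})$. This quantity diverges for the uniform and cosine grids. Theorem \ref{thm:univ} covers these grids with the Gaussian start and without early stopping. The cost of that start, for heavy tails, is a restriction on the first steps rather than a failure of convergence.
\end{rmk}

\appendix
\section{Additional proofs}

\subsection{Proof of Proposition \ref{prop:weak}}\label{pf:weak}

Put $\gamma=1-p$ and $\Delta_i=s_i'-s_i$. Constants depend only on $d$ and $p$.

\emph{Step 1: reduction to one small piece.} Partition $\{1\le|x|<2\}$ into finitely many Borel sets of diameter at most $1/2$. An atom at the origin does not contribute to $\nabla F_\nu$. By the triangle inequality we may therefore assume that $\nu=\sum_{k\in\mathbb Z}\nu_k$, with $\nu_k$ carried by $2^kA$ for one set $A$ of the partition. Write $F_k=F_{\nu_k}$ and
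\[
q(s,y)=\frac{|y|}s+\frac1{\sqrt s},\qquad\omega_k=\max\{2^{-k}q,\,2^k/q\}^\gamma\ge1.
\]
Since $\sum_k1/\omega_k\le C$, the Schwarz inequality gives
\[
|\nabla F_\nu|^2\le\Big(\sum_k2^{k+1}F_k\Big)^2\le C_1\sum_k\omega_k4^kF_k^2.
\]
By Doob's inequality, $\max_iF_\nu(s_i,B_{s_i})\le1$ outside an event of probability at most $\|\nu\|$. Evaluating all functions at $(s_i,B_{s_i})$ and using the subadditivity of $u\mapsto1\wedge u$, we get
\begin{equation}\label{reduce}
P\Big(\sum_i\Delta_i|\nabla F_\nu|^2>C_1\Big)\le\|\nu\|+\sum_k\sum_i\E\big[\omega_k(1\wedge4^k\Delta_iF_k^2);\,F_k\le1\big].
\end{equation}
We claim that the inner sum is at most $C\sqrt\Lambda\,2^{kp}\|\nu_k\|$. The proposition then follows by applying \eqref{reduce} to $\sqrt{C_1}\nu/\lambda$.

The scaling $(x,s,y)\mapsto(2^{-k}x,4^ks,2^ky)$ reduces the claim to $k=0$, with $\Lambda$ replaced by $4^{kp}\Lambda$. So let $\nu\ne0$ be carried by $A$. By \eqref{tilt}, it suffices to show for each $x\in A$ that
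\begin{equation}\label{J}
\sum_iJ_i\le C\sqrt\Lambda,\qquad J_i:=\E\big[\omega_0\min\{1/F_\nu,\Delta_iF_\nu\};\,F_\nu\le1\big],
\end{equation}
where the functions are now evaluated at $(s_i,s_ix+\sqrt{s_i}Z)$.

\emph{Step 2: anti-concentration.} Write $r=\sqrt s$ and
\[
\ell(s,z)=\log F_\nu(s,sx+rz)=\log\int\exp\{s(x\cdot x'-|x'|^2/2)+rx'\cdot z\}\nu(dx').
\]
Let $e=x/|x|$. Every $x'\in A$ satisfies $|x'|\le2$, $x'\cdot e\ge1/2$ and $x\cdot x'-|x'|^2/2\ge3/8$. Hence
\begin{equation}\label{slopes}
|\nabla_z\ell|\le2r,\qquad e\cdot\nabla_z\ell\ge r/2,\qquad\partial_s\ell(s,0)\ge3/8.
\end{equation}
Let $r\ge1$ and $c\in\R$. The first bound gives $e^{-|\ell(s,z)+c|/2}\le e^{|z|}e^{-|\ell(s,0)+c|/(2r)}$. By the second, the integral of $e^{-|\ell(s,z)+c|/2}$ along any line parallel to $e$ is at most $8/r$. Using one of these facts for each half of the exponent, we obtain
\begin{equation}\label{anti}
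\E\big[(1+|Z|)e^{-|\ell(s,Z)+c|}\big]\le\frac Cre^{-|\ell(s,0)+c|/(2r)}.
\end{equation}

\emph{Step 3: summation.} Put $r_i=\sqrt{s_i}$, $r_i'=\sqrt{s_i'}$ and $g_i=1\wedge(r_i'-r_i)$. The intervals $[r_i,r_i+g_i)$ are disjoint, and
\begin{equation}\label{gap}
\Delta_i\wedge\sqrt{\Delta_i}\le2r_i'g_i\le2\sqrt\Lambda\,r_i^\gamma g_i.
\end{equation}
At the point $(s,sx+rZ)$ we have $q=|x+Z/r|+1/r$, so $(1+|Z|)^{-1}\le q\le(1+|Z|)(2+1/r)$. Thus
\[
\omega_0\le3(1+|Z|)(1\vee r^{-\gamma}).
\]
Moreover, for $\Delta>0$ and $\ell\le0$,
\begin{equation}\label{tent}
\min\{e^{-\ell},\Delta e^\ell\}\le(\Delta\wedge\sqrt\Delta)\,e^{-|\ell+\frac12\log(1\vee\Delta)|}.
\end{equation}
If $r_i\le1$, these bounds give $J_i\le C\sqrt\Lambda g_i$. Such $g_i$ sum to at most $2$.

Now let $r_i>1$. We claim that, for $\ell\le0$,
\[
\min\{e^{-\ell},\Delta_ie^\ell\}\le2\sqrt\Lambda\,r_ig_i\,e^{-|\ell+c_i|},
\]
where $|c_i-c^*|\le r_i$ for one of the two constants $c^*\in\{0,\frac12\log\Lambda\}$. If $g_i<1$, this follows from \eqref{gap} and \eqref{tent} with $c^*=0$, because $\Delta_i\le2r_i+1$. If $g_i=1$, use $\Delta_i\le\Lambda r_i^2$ and take $c_i=\frac12\log\Lambda+\log r_i$.

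For each value of $c^*$, let $r_*^2$ be the zero of $s\mapsto\ell(s,0)+c^*$ on $[0,\infty)$, or let $r_*=0$ if there is none. By \eqref{slopes},
\[
|\ell(s_i,0)+c^*|\ge\tfrac38|r_i^2-r_*^2|\ge\tfrac38r_i|r_i-r_*|.
\]
So \eqref{anti} yields $J_i\le C\sqrt\Lambda\,g_ie^{-3|r_i-r_*|/16}$. For each $c^*$, the sum of these terms is at most $C\sqrt\Lambda\int_\R e^{-3|r-r_*|/16}dr$. This proves \eqref{J}.\qed

\subsection{Proof of Proposition \ref{prop:end}}\label{pf:end}

We use the Calder\'on--Zygmund theorem for Hilbert space valued kernels \cite[Chapter II, \S\S2 and 5]{St70}. It states that if $K\in L^2(\R^d;\mathcal H)$ is $C^1$, with $\|\widehat K\|\le C$ and $\|\nabla K(x)\|\le C|x|^{-d-1}$, then $\mathrm{Leb}(\|K*f\|>\lambda)\le C'\|f\|_1/\lambda$. Here $C'$ depends only on $C$ and $d$. For bounded continuous $K$, mollification and Fatou's lemma extend this to finite signed measures.

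Let $T\ge3/4$, $r_i=1-t_i$ and $\nu=\phi_1^{-1}\mu$, so that $G(t_i,\cdot)=\phi_{r_i}*\nu$. It suffices to work on the event $\{\max_{t\le1}|W_t|\le R\}$ for each fixed $R$. The function $|\nabla\phi_r(x-w)|/\phi_1(x)$ is bounded for $|w|\le R$, $|x|>R+1$ and $r\le1/4$. So the part of $\mu$ outside the ball of radius $R+1$ contributes $O(1-T)$ to the sum, and we may assume that $\nu$ is finite.

Define
\[
K(x)=\big(\sqrt{h_i}\,\nabla\phi_{r_i}(x+\sqrt{r_i}Z)\big)_{i<N:\,t_i\ge T},
\]
with values in the Hilbert space of square integrable random vectors. Brownian motion is reversible with respect to Lebesgue measure, and $\phi_{1/2}\le1$. Hence the law of $(W_t)_{t\in[1/2,1]}$ is dominated by the integral over $x$ of the laws of $(x+B_{1-t})_{t\in[1/2,1]}$. By Markov's inequality, the probability to be estimated is at most
\begin{equation}\label{CZint}
\int_{|x|\le R}1\wedge\big(\eta^{-1}\|K*\nu(x)\|^2\big)dx.
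\end{equation}
Since $h_i=r_i-r_{i+1}$,
\[
\|\widehat K(u)\|^2=\sum_ih_i|u|^2e^{-r_i|u|^2}\le\int_0^\infty|u|^2e^{-r|u|^2}dr=1.
\]
For $m=1,2$ we have $|\nabla^m\phi_r(x)|^2\le Cr^{-d-m}e^{-|x|^2/(2r)}$. It follows that $\E[|\nabla^m\phi_r(x+\sqrt rZ)|^2]\le C(r+|x|^2)^{-d-m}$. Consequently,
\[
\|K(x)\|^2\le C(1-T)|x|^{-2d-2},\qquad
\|\nabla K(x)\|^2\le C\int_0^\infty\frac{dr}{(r+|x|^2)^{d+2}}\le C|x|^{-2d-2}.
\]
Thus the Calder\'on--Zygmund theorem applies with a constant independent of the grid.

Given $\eps>0$, write $\nu=g\,dx+\nu_1+\nu_2$. Here $g\in C_c^\infty$, $\nu_1$ is carried by a compact Lebesgue null set $A$, and $\|\nu_2\|\le\eps$. Then
\[
\|K*g\|^2\le(1-T)\|\nabla g\|_\infty^2,\qquad
\|K*\nu_1(x)\|^2\le C(1-T)\|\nu_1\|^2\dist(x,A)^{-2d-2}.
\]
By dominated convergence, the contributions of these two parts to \eqref{CZint} vanish as $T\uparrow1$, uniformly over grids. The weak type bound shows that $\nu_2$ contributes at most $C\eps/\sqrt\eta$.\qed

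\subsection{Proof of Proposition \ref{prop:stab}}\label{pf:stab}

Step 1 below is the usual free energy argument for the monotonicity of mean shift iterations \cite{Ch95}. It gives no contraction at points that lie between distant parts of the support. Step 2 shows that the noise keeps the sampler away from such points with fixed probability. For Gaussian mixtures, a related effect is studied in \cite{As26}.

\emph{Step 1: a supermartingale.} For $i<N$, let $\pi_i=\pi_{s_i,s_iz_i}$ and let $V_i$ be the trace of its covariance matrix. Define
\[
L_i=U(\rho_i,z_i)+d\rho_i,\qquad D_i=\tfrac12|z_i-a_i|^2+\rho_iH(\pi_i\mid\mu)+\tfrac d2\rho_i.
\]
By \eqref{U}, $L_i=\frac12V_i+D_i+\frac d2\rho_i$. Therefore
\begin{equation}\label{LD}
L_i\le\tfrac12V_i+2D_i,\qquad|z_i-a_i|^2\le2D_i\le2L_i,\qquad d\rho_i\le2D_i.
\end{equation}
For $i+1<N$, use $\pi_i$ as a competitor in \eqref{U} at $(\rho_{i+1},z_{i+1})$. This gives
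\[
U(\rho_{i+1},z_{i+1})\le\tfrac12V_i+\tfrac12|z_{i+1}-a_i|^2+(1-\theta_i)\rho_iH(\pi_i\mid\mu).
\]
By \eqref{z}, $\E[|z_{i+1}-a_i|^2\mid z_i]\le(1-\theta_i)|z_i-a_i|^2+d\theta_i\rho_i$. Hence
\begin{equation}\label{super}
\E[L_{i+1}\mid z_i]\le L_i-\theta_iD_i.
\end{equation}

Condition on $z_j$ from now on, and put $R^2=L_j$. Let $j'$ be the first index with $\rho_{j'}\le\rho_j/2$, and let $k$ be the first index with $\rho_k\le\rho_{j'}/2$. Either is set to $N$ if it does not exist. For $m<m'$ we have
\[
1-\rho_{m'}/\rho_m\le\sum_{m\le i<m'}\theta_i\le\log(\rho_m/\rho_{m'}).
\]
As $\theta_i\le1$, it follows that $\sum_{j\le i<k}\theta_i\le2(1+\log2)\le4$. Also $\sum_{i\ge j}\sigma_i^2\le\rho_j$. So \eqref{z}, \eqref{LD} and \eqref{super} give
\begin{equation}\label{move}
\E[|z_k-z_j|]\le4\sqrt2R+\sqrt{d\rho_j}\le7R.
\end{equation}
With $c=(64d)^{-2}$, we will show that
\begin{equation}\label{contract}
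\E[\sqrt{L_k}]\le(1-c/16)R\qquad\text{if }k<N.
\end{equation}
The indices $j'$ and $k$ are deterministic. We can thus restart at $k$ and sum \eqref{move} over successive blocks, which gives $\E[|z_N-z_j|]\le112R/c$ as required.

\emph{Step 2: the effect of the noise.} Let $k<N$ and $j'\le i<k$. We claim that
\begin{equation}\label{claim}
P(D_i<cR^2,\ L_i>R^2/2)\le1/2.
\end{equation}
Put $\rho=\rho_i$ and $\eps=\sqrt{2c}R$. By \eqref{LD} we may assume that $d\rho\le2cR^2$, since otherwise the event is empty. Let $g(z)=z-a(1/\rho,z/\rho)$, and let $\Sigma(z)$ be the covariance matrix of $\pi_{1/\rho,z/\rho}$. Then $\nabla g=I_d-\Sigma/\rho$. Again by \eqref{LD}, the event implies that $z_i$ belongs to
\[
\mathcal B=\{z:|g(z)|<\eps,\ \operatorname{tr}\Sigma(z)\ge R^2/2\}.
\]

First let $\zeta$ be Gaussian with any mean and covariance $\sigma^2I_d$, where $\sigma^2\ge\rho^2/(8R^2)$. Let $\chi$ be truncation to $[-\eps,\eps]$. Gaussian integration by parts applies to $\chi(g_m)$, because $\operatorname{tr}\Sigma\le2U(\rho,\cdot)$ grows at most quadratically. For each coordinate $m$ it gives
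\[
\big|\E[1-\Sigma_{mm}(\zeta)/\rho;\,|g_m(\zeta)|<\eps]\big|\le\eps/\sigma.
\]
Hence $\E[\operatorname{tr}\Sigma(\zeta);|g(\zeta)|<\eps]\le d\rho(1+\eps/\sigma)$, and
\begin{equation}\label{gauss}
P(\zeta\in\mathcal B)\le\frac{2d\rho}{R^2}\Big(1+\frac\eps\sigma\Big)\le4c+8d\sqrt c\le\frac14.
\end{equation}

Next let $l\in[j,i)$ be the largest index with $\sum_{l\le m<i}\theta_m\ge\rho/(8R^2)$. It exists because $\sum_{j\le m<i}\theta_m\ge1/2$ and $\rho\le R^2$. Modify the chain \eqref{z} by deleting the drift $\theta_m(a_m-z_m)$ at the steps $l<m<i$. Given $z_l$, the modified chain at index $i$ is Gaussian. Each coordinate has variance
\[
\sum_{l\le m<i}\sigma_m^2\ge\rho\sum_{l\le m<i}\theta_m\ge\frac{\rho^2}{8R^2},
\]
so \eqref{gauss} applies to it. The relative entropy of the original chain with respect to the modified one is
\[
\sum_{l<m<i}\frac{\theta_m^2\E[|z_m-a_m|^2]}{2\sigma_m^2}\le\frac{R^2}\rho\sum_{l<m<i}\theta_m<\frac18.
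\]
By Pinsker's inequality their total variation distance is at most $1/4$. This proves \eqref{claim}.

\emph{Step 3: contraction.} Suppose that $P(L_i\le R^2/2)\ge1/4$ for some $i\in[j',k)$. Since $\sqrt L$ is a supermartingale and $2R\sqrt{L_i}=L_i+R^2-(R-\sqrt{L_i})^2$,
\[
\E[\sqrt{L_k}]\le\E[\sqrt{L_i}]\le\{1-\tfrac18(1-2^{-1/2})^2\}R\le0.99R.
\]
Otherwise, \eqref{claim} gives $\E[D_i]\ge cR^2/4$ for all $i\in[j',k)$. As $\sum_{j'\le i<k}\theta_i\ge1/2$, \eqref{super} yields $\E[L_k]\le(1-c/8)R^2$. In both cases \eqref{contract} holds.\qed

\subsection{Proof of Theorem \ref{thm:mom}(b)}\label{pf:div}

It suffices to take $d=1$, since in higher dimensions we can use $\mu\otimes\delta_0$. For each bad step we place two atoms. The outer one makes the sampler overshoot, and the inner one then traps it.

Choose schedules $n_k$ and indices $j=j_k$ along which the ratio in the hypothesis tends to infinity. Then $t_j\to0$, and $t_{j+1}\to0$ by \ref{A1}. Put $\underline s_k=s_j$ and $\bar s_k=s_{j+1}$, and define
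\[
A_k=\underline s_k^{-1/2},\qquad w_k=2^{-k-2}\underline s_k^{p/2},\qquad A_k'=e^{-k-2}w_kA_k.
\]
Up to factors depending only on $k$, we have
\[
A'_k\asymp\underline s_k^{-(1-p)/2},\qquad\bar s_kA_k'^2\asymp\bar s_k/\underline s_k^{1-p},\qquad\log(8/w_k)\asymp1+p\log(1/\underline s_k).
\]
Selecting the $n_k$ recursively, and setting $A_0=1$, we can therefore arrange that
\begin{equation}\label{choice}
2\underline s_k\le\bar s_k\le1,\qquad A_k'\ge8A_{k-1},\qquad\bar s_kA_k'^2\ge k\vee8\log(8/w_k).
\end{equation}
Let $\mu=w_0\delta_0+\sum_{k\ge1}w_k(\delta_{A_k}+\delta_{A_k'})$, with $w_0\ge1/2$ chosen so that the total mass is one. Its $p$-th moment is finite because $w_kA_k^p=2^{-k-2}$ and $A_k'\le A_k$.

Fix $k$ and drop it from the notation. The function $a(s,\cdot)$ is nonnegative and nondecreasing, and $F(s,y)\le1$ for $y\le0$. Keeping only the atom at $A$ in $\nabla F$, we get
\begin{equation}\label{kick}
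a(\underline s,y)\ge wAe^{-k-1/2}\ge4A'\qquad\text{if }y\ge-k\sqrt{\underline s}.
\end{equation}
All atoms below $A'$ lie in $[0,A'/8]$. If $s\ge\bar s$ and $y\ge\frac34sA'$, their total $\pi_{s,y}$-mass is at most
\[
w^{-1}\exp(-\tfrac78A'y+\tfrac12sA'^2)\le w^{-1}e^{-sA'^2/8}\le\tfrac18.
\]
Hence
\begin{equation}\label{trap}
a(s,y)\ge\tfrac78A'\qquad\text{if }s\ge\bar s\text{ and }y\ge\tfrac34sA'.
\end{equation}

Split \eqref{z} as $z_i=u_i+e_i$, where $u_0=0$, $e_0=z_0$ and
\[
u_{i+1}=(1-\theta_i)u_i+\theta_ia_i\ge0,\qquad e_{i+1}=(1-\theta_i)e_i+\sigma_iZ_i.
\]
Since $t_{i+1}e_{i+1}=\frac{1-t_{i+1}}{1-t_i}t_ie_i+\sqrt{v_i}Z_i$, we have $\E[e_i^2]\le1/t_i$. This is at most $2\rho_i$ for $i\le j+1$. Also, $e_i^2+\rho_i$ is a nonnegative supermartingale. By Chebyshev's inequality, the maximal inequality and \eqref{choice}, the event
\[
\underline se_j\ge-k\sqrt{\underline s},\qquad\max_{i>j}|e_i|\le A'/8
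\]
has probability at least $1-2/k^2-192/k$.

On this event, \eqref{kick} and $\theta_j\ge1/2$ give $u_{j+1}\ge2A'$. If $j<i<N$ and $u_i\ge\frac78A'$, then $z_i\ge\frac34A'$. So $a_i\ge\frac78A'$ by \eqref{trap}, and $u_{i+1}\ge\frac78A'$. By induction $\x_N\ge\frac34\sqrt{t_N}A_k'$, which tends to infinity with $k$.\qed

\subsection{Proof of necessity in Theorem \ref{thm:feller}}\label{pf:feller}

Let $\mathcal C$ be the closed convex hull of the support of $\mu$. It contains every $a(s,y)$.

\begin{lemma}\label{lem:out}
Fix $s,K>0$. Then $a(s,sz)\cdot z/|z|\to\infty$ as $|z|\to\infty$ with $\dist(z,\mathcal C)\le K$.
\end{lemma}

\begin{proof}
Take such a sequence with $z/|z|\to e$. Then $e$ is a recession direction of $\mathcal C$, so $x\cdot e$ is unbounded above on the support of $\mu$. For any $u$, there is thus a bounded set of positive $\mu$-measure on which $x\cdot e\ge u$. Restricting the integral defining $F$ to this set gives $\liminf\log F(s,sz)/(s|z|)\ge u$. Finally, convexity gives $a(s,sz)\cdot sz\ge\log F(s,sz)-\log F(s,0)$.
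\end{proof}

Suppose that \eqref{feller} fails. The family in Proposition \ref{prop:feller}(iii) is tight for $s$ bounded away from zero. So there are $\eta>0$ and $s^{(k)}\to0$ with $P(|a(s^{(k)},\sqrt{s^{(k)}}Z)|>k)\ge\eta$.

Fix $N\ge2$. Let $t_i=i/N$ for $1\le i\le N$, and choose $t_0$ so that $s_0=s^{(k)}$. The law of $s_0z_0$ is centered Gaussian with variance between $s_0$ and $s_0(1+s_0)$ in each coordinate. Therefore $P(|a_0|>k)\ge\eta-o(1)$ as $k\to\infty$. Moreover, $\theta_0\to1$, $(1-\theta_0)z_0\to0$ in probability, and $\sigma_i^2\le h_i/t_{i+1}^2\le N$ for all $i\ge0$.

Hence there is a $K$ such that, for large $k$ and with probability at least $\eta/2$,
\[
|a_0|>k,\qquad|(1-\theta_0)z_0|\le K,\qquad\max_i|\sigma_iZ_i|\le K.
\]
On this event $|z_1|\ge k/2-2K$. By \eqref{z} and convexity, $\dist(z_i,\mathcal C)\le\dist(0,\mathcal C)+(N+1)K$ for all $i\ge1$. For $1\le i<N$, the numbers $s_i$ and $\theta_i>0$ do not depend on $k$, and
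\[
|z_{i+1}|\ge\theta_ia_i\cdot z_i/|z_i|-K.
\]
By Lemma \ref{lem:out} and induction, $|z_N|\to\infty$ uniformly on the event as $k\to\infty$. For each $N$ we can thus choose $k$ such that $P(|\x_N|>N)\ge\eta/2$. The resulting grids satisfy \ref{A1}.\qed

\subsection{Proof of Theorem \ref{thm:tv}}\label{pf:tv}

Since $\widehat\mu_n$ has a density, $\tv(\widehat\mu_n,\mu)\ge\mu_{\rm s}(\R^d)$. For the upper bound, let $f$ be the density of $\mu_{\rm ac}$ with respect to $N(0,I_d)$, and put $\Omega_+=\{f(W_1)>0\}$.

The law of $X$ is a mixture of Brownian bridges. Its density with respect to Wiener measure up to time $t<1$ is $G(t,W_t)$, and the density of its absolutely continuous part on $[0,1]$ is $f(W_1)$. By the convergence theorem for density martingales, $G(t,W_t)\to f(W_1)$ a.s.\ as $t\uparrow1$. In particular, $\inf_{1/2\le t<1}G(t,W_t)>0$ a.s.\ on $\Omega_+$.

Let $b^n$ and $M^n$ be as in the proof of Proposition \ref{prop:cons}. Since $b=\nabla G/G$, Proposition \ref{prop:end} shows that $\int_T^1|b_t^n|^2dt\to0$ in probability on $\Omega_+$, as $n\to\infty$ and then $T\uparrow1$. With \eqref{lenglart} and \eqref{scheffe}, this gives $M^n_1\to f(W_1)$ in probability on $\Omega_+$. Together with tameness and the uniform convergence of $b^n$ on compact subintervals of $(0,1)$, it also shows that $\int_0^1|b_t^n|^2dt$ is tight on $\Omega_+$.

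Define $\widehat b^n$ and $\widehat M^n$ in the same way from the estimated score. By \ref{A3},
\[
\E\Big[f(W_1)\int_0^1|\widehat b^n_t-b^n_t|^2dt\Big]\to0.
\]
Hence \eqref{lenglart} and the Schwarz inequality give $\widehat M_1^n/M_1^n\to1$ in probability on $\Omega_+$. Dominated convergence now yields $\E[(f(W_1)-\widehat M^n_1)_+]\to0$.

Put $\zeta_n=W_{t_N}/\sqrt{t_N}$. It is standard normal and converges to $W_1$. Approximating $f$ in $L^1(N(0,I_d))$ by bounded continuous functions shows that $\E[|f(\zeta_n)-f(W_1)|]\to0$. Therefore, uniformly over Borel sets $A$,
\[
\widehat\mu_n(A)=\E[\widehat M_1^n1_A(\zeta_n)]\ge\E[f(\zeta_n)1_A(\zeta_n)]-o(1)=\mu_{\rm ac}(A)-o(1).
\]
It follows that $\tv(\widehat\mu_n,\mu)=\sup_A\{\mu(A)-\widehat\mu_n(A)\}\le\mu_{\rm s}(\R^d)+o(1)$.\qed

{\small
\begin{thebibliography}{99}

\bibitem[Ashiq et~al.(2026)]{As26}
M.~H. Ashiq, S.~Arora, A.~N. Harish, I.~Kharbanda, H.~Y. Tseng and G.~G. Chrysos. Why DDIM hallucinates more than DDPM: A theoretical analysis of reverse dynamics. arXiv:2605.06831, 2026.

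\bibitem[Benton et~al.(2024)]{BDDD24}
J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem[Cheng(1995)]{Ch95}
Y.~Cheng. Mean shift, mode seeking, and clustering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 17, 790--799, 1995.

\bibitem[Cherkaoui et~al.(2026)]{CHO26}
H.~Cherkaoui, H.~Halconruy and A.~Ocello. Do heavy tails help diffusion? On the subtle trade-off between initialization and training. arXiv:2605.13175, 2026.

\bibitem[Conforti et~al.(2025)]{CDGS25}
G.~Conforti, A.~Durmus and M.~Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.} 7, 2025.

\bibitem[Eldan(2013)]{El13}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569, 2013.

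\bibitem[Eldan and Lee(2018)]{ElLe18}
R.~Eldan and J.~R. Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.} 167, 969--993, 2018.

\bibitem[Fabes et~al.(1994)]{FGS94}
E.~B. Fabes, C.~E. Guti\'errez and R.~Scotto. Weak-type estimates for the Riesz transforms associated with the Gaussian measure. \emph{Rev. Mat. Iberoam.} 10, 229--281, 1994.

\bibitem[Fassina et~al.(2026)]{FCLR26}
T.~Fassina, G.~Cardoso, S.~Le~Corff and T.~Romary. Generalizing score-based generative models for heavy-tailed distributions. arXiv:2603.00772, 2026.

\bibitem[F\"ollmer(1986)]{Fo86}
H.~F\"ollmer. Time reversal on Wiener space. In \emph{Stochastic Processes---Mathematics and Physics}, Lecture Notes in Math. 1158, 119--129. Springer, 1986.

\bibitem[Ho et~al.(2020)]{HJA20}
J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

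\bibitem[Kaneko and Nakano(2026)]{KaNa26}
T.~Kaneko and Y.~Nakano. Total variation bounds for Schr\"odinger--F\"ollmer sampling of boundary-vanishing densities. arXiv:2611.02542, 2026.

\bibitem[Koike(2026a)]{Ko26a}
Y.~Koike. Connections between the F\"ollmer process and the denoising diffusion probabilistic model. arXiv:2605.18040, 2026.

\bibitem[Koike(2026b)]{Ko26b}
Y.~Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069, 2026.

\bibitem[Li and Yan(2025)]{LiYa25}
G.~Li and Y.~Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. \emph{ICLR}, 2025.

\bibitem[Lin et~al.(2024)]{LLLY24}
S.~Lin, B.~Liu, J.~Li and X.~Yang. Common diffusion noise schedules and sample steps are flawed. \emph{WACV}, 2024.

\bibitem[Nichol and Dhariwal(2021)]{NiDh21}
A.~Q. Nichol and P.~Dhariwal. Improved denoising diffusion probabilistic models. \emph{ICML}, 2021.

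\bibitem[Stein(1970)]{St70}
E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem[Yu and Yu(2026)]{YuYu26}
Y.~Yu and L.~Yu. Diffusion models with heavy-tailed targets: Score estimation and sampling guarantees. arXiv:2601.06715, 2026.

\end{thebibliography}
}
\end{document}
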